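\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate,charter}
\usepackage[all]{xy}
\usepackage{hyperref}

\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\A}{\mathbf{I}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\ELKy}{\mathbf{ELKy}}
\newcommand{\JL}{\mathbf{JL}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KW}{\mathcal{K}\!y}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bbc}{\mathbb{C}}
\newcommand{\Sys}{\mathbb{S}}
\newcommand{\SKy}{\mathbb{SKY}}
\newcommand{\SKyi}{\mathbb{SKYI}}
\newcommand{\tok}{\mathrm{tok}}
\newcommand{\ax}[1]{\texttt{#1}}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{A Short Completeness Proof for the Logic of Knowing Why}
\author{Claude}
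\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I may be sure that you know why the train stopped, and still not know why myself. Making room for such situations is the main difficulty in proving completeness for the logic of knowing why of Xu, Wang and Studer. We give a short proof of their theorem that the systems $\SKy$ and $\SKyi$ are sound and strongly complete for their S5-based models and for the introspective ones respectively, with or without factivity. A world of our canonical model is a maximal consistent set together with one bit for each agent. The explanation function is defined explicitly, and the existence lemma for knowing why is replaced by flipping the bits of the other agents.
\end{abstract}

\section{Introduction}

Epistemic logic in the tradition of Hintikka \cite{Hin62} is about knowing that something is the case. A more recent line of work, surveyed by Wang \cite{Wang16}, gives knowing whether, what and how modalities of their own. In this line, Xu, Wang and Studer \cite{XWS} introduced an operator $\KW_i$ for knowing why. Adapting Fitting's models for justification logic \cite{Fit05}, they take $\KW_i\phi$ to hold when agent $i$ knows $\phi$ and a single explanation explains $\phi$ in all the worlds she considers possible. Their main theorem axiomatizes this logic, with and without introspection.

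To see where the difficulty lies, let $p$ say that the train stopped, and consider
\[
\K_i\KW_j p\wedge\neg\KW_i p .
\]
In every world that $i$ considers possible, $j$ has an explanation of $p$. None of these explanations may work in all those worlds, or else $i$ would know why as well. In general, a canonical model has to cope with two features of the semantics:
\begin{itemize}
\item What explains what does not depend on the agent. An explanation put into the model for one agent may therefore become available to another.
\item Explanations can be applied to each other. Those of several agents may therefore combine into one that was intended for nobody.
\end{itemize}

The solution in \cite{XWS} attaches to each maximal consistent set a collection of explanation--formula pairs and a witness function for every agent. To refute $\KW_i\phi$, it builds a new world for each candidate explanation, by renaming explanations and closing under application. It then shows by induction that the closure does not bring the candidate back. Pischke \cite{Pis17} adapted this construction to conditional knowing why, and Wei \cite{Wei26} recently followed the same witness-based strategy for a logic of understanding. We are not aware of a simpler proof in the literature.

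In this paper we prove the theorem without witness functions, renaming or closure. The ideas are the following:
\begin{itemize}
\item Each agent holds a private bit, about which the language says nothing.
\item An explanation mentions values of some bits, and it works only where those values are correct.
\item Agent $i$ cannot tell whether the bits of the others have been flipped. So an explanation that works in all her worlds mentions no bit but her own, and we let such an explanation explain $\phi$ only where $\KW_i\phi$ is meant to hold.
\end{itemize}

Several ingredients are borrowed. From \cite{XWS} we keep the plan of decorating maximal consistent sets and making $i$'s relation preserve $i$'s decoration. Decorated sets were used earlier for knowing what by Wang and Fan \cite{WF14}. Gu and Wang \cite{GW16} split each world into two copies, before unravelling, in order to realize ignorance of a value. Frames in which each agent sees one coordinate of a product are familiar as hypercube systems \cite{LMR00}. Our contribution is the explanation function of Definition~\ref{def.can} and the argument that it allows.

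Section~\ref{sec.basic} recalls the logic. Section~\ref{sec.SC} contains the whole proof. Section~\ref{sec.comp} compares it with the original one and explains what the bits are needed for, and Section~\ref{sec.conc} concludes.

\section{The Logic of Knowing Why}\label{sec.basic}

All the definitions in this section are due to \cite{XWS}. Fix a countable set $\A$ of agents and a countably infinite set $\BP$ of propositional letters.

\begin{defn}[Language $\ELKy$]
With $p$ ranging over $\BP$ and $i$ over $\A$, the formulas are
\[
\phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid\K_i\phi\mid\KW_i\phi .
\]
\end{defn}

The other connectives are the usual abbreviations. We also fix an arbitrary set $\Lambda\subseteq\ELKy$ of propositional tautologies, the \emph{tautology ground}, whose members count as self-evident.

\begin{defn}[Model]
A \emph{model} $\M=(W,E,\{R_i\mid i\in\A\},\E,V)$ consists of:
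\begin{itemize}
\item a non-empty set $W$ of worlds, equivalence relations $R_i$ on $W$, and a valuation $V:\BP\to2^W$;
\item a set $E$ of explanations, containing a special element $e$ and closed under a binary operation $\cdot$;
\item a function $\E:E\times\ELKy\to2^W$ such that
\begin{enumerate}[(I)]
\item $\E(s,\phi\to\psi)\cap\E(t,\phi)\subseteq\E(s\cdot t,\psi)$;
\item $\E(e,\phi)=W$ for all $\phi\in\Lambda$.
\end{enumerate}
\end{itemize}
\end{defn}

We write $R_i(w)$ for the $R_i$-class of $w$, and say that $t$ \emph{explains} $\phi$ at $w$ if $w\in\E(t,\phi)$.

\begin{defn}[Semantics]
Letters and Boolean connectives are interpreted as usual, and:
\begin{center}
\begin{tabular}{|lcl|}
\hline
$\M,w\vDash\K_i\phi$ & $\Longleftrightarrow$ & $\M,v\vDash\phi$ for all $v\in R_i(w)$.\\
$\M,w\vDash\KW_i\phi$ & $\Longleftrightarrow$ & (1) $R_i(w)\subseteq\E(t,\phi)$ for some $t\in E$, and\\
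&& (2) $\M,v\vDash\phi$ for all $v\in R_i(w)$.\\
\hline
\end{tabular}
\end{center}
\end{defn}

Let us call the formulas of the forms $\K_i\psi$, $\neg\K_i\psi$, $\KW_i\psi$ and $\neg\KW_i\psi$ the \emph{$i$-formulas}.

\begin{defn}[Factivity and Introspection]
A model $\M$ is \emph{factive} if $w\in\E(t,\phi)$ always implies $\M,w\vDash\phi$. It is \emph{introspective} if, whenever an $i$-formula $\chi$ is true at $w$, some $t\in E$ satisfies $R_i(w)\subseteq\E(t,\chi)$.
\end{defn}

The class of all models is $\bbc$. Its subclasses of factive models and of introspective models are $\bbc_F$ and $\bbc_I$, and $\bbc_{FI}=\bbc_F\cap\bbc_I$. For a class $\mathbb{D}$, the notation $\Sigma\vDash_{\mathbb{D}}\phi$ means that in the models of $\mathbb{D}$ every world satisfying $\Sigma$ satisfies $\phi$.

\begin{center}
System $\SKy$\\[4pt]
\begin{tabular}{ll@{\qquad}ll}
\ax{TAUT} & propositional tautologies & \ax{PRES} & $\KW_i\phi\to\K_i\phi$\\
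\ax{DISTK} & $\K_i(\phi\to\psi)\to(\K_i\phi\to\K_i\psi)$ & \ax{4YK} & $\KW_i\phi\to\K_i\KW_i\phi$\\
\ax{DISTY} & $\KW_i(\phi\to\psi)\to(\KW_i\phi\to\KW_i\psi)$ & &\\
\ax{T} & $\K_i\phi\to\phi$ & \ax{MP} & modus ponens\\
\ax{4} & $\K_i\phi\to\K_i\K_i\phi$ & \ax{NECK} & if $\vdash\phi$ then $\vdash\K_i\phi$\\
\ax{5} & $\neg\K_i\phi\to\K_i\neg\K_i\phi$ & \ax{NECKY} & if $\phi\in\Lambda$ then $\vdash\KW_i\phi$
\end{tabular}
\end{center}

In place of \ax{4}, \ax{5} and \ax{4YK}, the system $\SKyi$ has four introspection axioms, which we collect in one schema:
\[
\ax{INT}\qquad\chi\to\KW_i\chi\qquad\text{for every $i$-formula }\chi .
\]
The three omitted axioms follow at once from \ax{INT} and \ax{PRES}, so $\SKyi$ extends $\SKy$. In either system, $\Sigma\vdash\phi$ means that $\sigma_1\wedge\dots\wedge\sigma_n\to\phi$ is provable for some $\sigma_1,\dots,\sigma_n\in\Sigma$ with $n\geq0$.

\section{Soundness and Completeness}\label{sec.SC}

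Soundness is checked as in \cite{XWS}. We include the argument to keep the paper self-contained.

\begin{thm}[Soundness]\label{thm.sound}
If $\Sigma\vdash_{\SKy}\phi$ then $\Sigma\vDash_{\bbc}\phi$. If $\Sigma\vdash_{\SKyi}\phi$ then $\Sigma\vDash_{\bbc_I}\phi$.
\end{thm}
\begin{proof}
The S5 axioms and rules are sound since each $R_i$ is an equivalence relation. \ax{PRES} holds by clause (2), and \ax{NECKY} holds by (II) and the validity of tautologies. For \ax{DISTY}, if $R_i(w)$ is included in $\E(s,\phi\to\psi)$ and in $\E(t,\phi)$, then it is included in $\E(s\cdot t,\psi)$ by (I), while clause (2) is preserved by modus ponens. Finally, the truth of an $i$-formula $\chi$ at $w$ depends only on $R_i(w)$, so $\chi\to\K_i\chi$ is valid. This gives \ax{4YK}. It also gives clause (2) for the consequent of \ax{INT}, and introspection gives clause (1).
\end{proof}

We prove completeness for both systems together. Let $\Sys$ be $\SKy$ or $\SKyi$, and let $\Omega$ be the set of maximal $\Sys$-consistent sets. We use Lindenbaum's lemma and the usual Boolean properties of such sets. For $\Gamma\in\Omega$, put $\Gamma^i=\{\phi\mid\K_i\phi\in\Gamma\}$. The first lemma is the textbook one for S5.

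\begin{lem}\label{lem.K}
For $\Gamma\in\Omega$, we have $\K_i\phi\in\Gamma$ iff $\phi\in\Delta$ for all $\Delta\in\Omega$ with $\Delta^i=\Gamma^i$.
\end{lem}
\begin{proof}
If $\K_i\phi\in\Gamma$ and $\Delta^i=\Gamma^i$, then $\K_i\phi\in\Delta$, so $\phi\in\Delta$ by \ax{T}. Now suppose $\K_i\phi\notin\Gamma$. By \ax{NECK} and \ax{DISTK}, the set $\Gamma^i$ is deductively closed. Hence $\Gamma^i\cup\{\neg\phi\}$ is consistent and extends to some $\Delta\in\Omega$. For each $\psi$, whichever of $\K_i\psi$ and $\neg\K_i\psi$ is in $\Gamma$ is also in $\Gamma^i\subseteq\Delta$, by \ax{4} or \ax{5}. Thus $\Delta^i=\Gamma^i$, and $\phi\notin\Delta$.
\end{proof}

A \emph{token} is a pair $\lr{i,b}\in\A\times\{0,1\}$, read as ``the bit of agent $i$ is $b$''. We identify a function $f:\A\to\{0,1\}$ with its graph, so that $f$ is a set of tokens.

\begin{defn}[Canonical model for $\Sys$]\label{def.can}
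Define $\M^c=(W^c,E^c,\{R^c_i\mid i\in\A\},\E^c,V^c)$ as follows:
\begin{itemize}
\item $W^c=\Omega\times\{0,1\}^{\A}$, and $V^c(p)=\{\lr{\Gamma,f}\mid p\in\Gamma\}$.
\item $\lr{\Gamma,f}R^c_i\lr{\Delta,g}$ iff $\Gamma^i=\Delta^i$ and $f(i)=g(i)$.
\item $E^c$ consists of the terms $t::=e\mid\lr{i,b}\mid(t\cdot t)$, where $\lr{i,b}$ is a token. We write $\tok(t)$ for the set of tokens occurring in $t$.
\item $\lr{\Gamma,f}\in\E^c(t,\phi)$ iff
\begin{enumerate}[(a)]
\item $\phi\in\Gamma$,
\item $\tok(t)\subseteq f$, and
\item $\KW_j\phi\in\Gamma$ for every agent $j$ such that $\tok(t)\subseteq\{\lr{j,f(j)}\}$.
\end{enumerate}
\end{itemize}
\end{defn}

Thus, where its tokens are correct, a term that mentions only agent $j$ explains the formulas $\phi$ with $\KW_j\phi\in\Gamma$. A term that mentions two or more agents explains every member of $\Gamma$. The latter does no harm, since nobody knows the bits of two agents.

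\begin{prop}\label{prop.model}
$\M^c$ is a model.
\end{prop}
\begin{proof}
The $R^c_i$ are clearly equivalence relations. The set $W^c$ is non-empty because $\Sys$ is consistent: erasing all modal operators turns its theorems into tautologies.
\begin{enumerate}[(I)]
\item Let $\lr{\Gamma,f}\in\E^c(s,\phi\to\psi)\cap\E^c(t,\phi)$. We check (a)--(c) for $s\cdot t$ and $\psi$. Modus ponens gives (a), and $\tok(s\cdot t)=\tok(s)\cup\tok(t)$ gives (b). For (c), if $\tok(s\cdot t)\subseteq\{\lr{j,f(j)}\}$, then the same inclusion holds for $s$ and for $t$. So $\KW_j(\phi\to\psi)$ and $\KW_j\phi$ are in $\Gamma$, and $\KW_j\psi\in\Gamma$ by \ax{DISTY}.
\item For $e$ and $\phi\in\Lambda$, at any world, (a) holds by \ax{TAUT}, (b) by $\tok(e)=\emptyset$, and (c) by \ax{NECKY}.\qedhere
\end{enumerate}
\end{proof}

\begin{lem}[Truth Lemma]\label{lem.truth}
For all $\phi$ and all $\lr{\Gamma,f}\in W^c$, we have $\M^c,\lr{\Gamma,f}\vDash\phi$ iff $\phi\in\Gamma$.
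\end{lem}
\begin{proof}
We use induction on $\phi$. The atomic and Boolean cases are immediate. The first components of the $R^c_i$-successors of $\lr{\Gamma,f}$ are exactly the $\Delta\in\Omega$ with $\Delta^i=\Gamma^i$, so Lemma~\ref{lem.K} and the induction hypothesis settle the case $\K_i\psi$. Now let $\phi=\KW_i\psi$.
\begin{itemize}
\item[$\Leftarrow$] Suppose $\KW_i\psi\in\Gamma$, and let $t$ be the token $\lr{i,f(i)}$. By \ax{PRES} and \ax{4YK}, both $\K_i\psi$ and $\K_i\KW_i\psi$ are in $\Gamma$. Let $\lr{\Delta,g}$ be any $R^c_i$-successor of $\lr{\Gamma,f}$. Lemma~\ref{lem.K} gives $\psi\in\Delta$ and $\KW_i\psi\in\Delta$. Hence $\psi$ is true at $\lr{\Delta,g}$ by the induction hypothesis. Moreover $\lr{\Delta,g}\in\E^c(t,\psi)$: we have just seen (a), condition (b) holds since $g(i)=f(i)$, and (c) concerns only $j=i$. Therefore $\lr{\Gamma,f}\vDash\KW_i\psi$.
\item[$\Rightarrow$] Suppose $\lr{\Gamma,f}\vDash\KW_i\psi$, and let $t$ be as in clause (1). Put $g(i)=f(i)$ and $g(j)=1-f(j)$ for all $j\neq i$. Both $\lr{\Gamma,f}$ and $\lr{\Gamma,g}$ are $R^c_i$-successors of $\lr{\Gamma,f}$, so both are in $\E^c(t,\psi)$. By (b),
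\[
\tok(t)\subseteq f\cap g=\{\lr{i,f(i)}\}.
\]
Now (c) gives $\KW_i\psi\in\Gamma$.\qedhere
\end{itemize}
\end{proof}

We can now derive the main theorem of \cite{XWS} (Theorems 13, 23 and 26 and Corollary 24 there).

\begin{thm}[Soundness and Strong Completeness]\label{thm.main}
For every tautology ground $\Lambda$ and every set $\Sigma\cup\{\phi\}$ of formulas:
\begin{enumerate}[(i)]
\item $\Sigma\vdash_{\SKy}\phi$ iff $\Sigma\vDash_{\bbc}\phi$ iff $\Sigma\vDash_{\bbc_F}\phi$;
\item $\Sigma\vdash_{\SKyi}\phi$ iff $\Sigma\vDash_{\bbc_I}\phi$ iff $\Sigma\vDash_{\bbc_{FI}}\phi$.
\end{enumerate}
\end{thm}
\begin{proof}
The implications from left to right follow from Theorem~\ref{thm.sound} and the inclusions between the classes. Suppose $\Sigma\nvdash_{\Sys}\phi$, and extend $\Sigma\cup\{\neg\phi\}$ to some $\Gamma\in\Omega$. By the Truth Lemma, any world $\lr{\Gamma,f}$ of $\M^c$ satisfies $\Sigma$ and falsifies $\phi$. By (a) and the Truth Lemma, $\M^c$ is factive. This proves (i). If $\Sys=\SKyi$, the Truth Lemma also makes \ax{INT} true at every world, so $\M^c$ is introspective by clause (1). This proves (ii).
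\end{proof}

\section{Comparison with the original proof}\label{sec.comp}

We first set the two constructions side by side, and then look at a second semantics for which the bits can be dropped. Nothing in this section is needed for Theorem~\ref{thm.main}.

\subsection{Similarities and differences}

Both proofs use several worlds for each maximal consistent set, and both take freely generated terms as explanations. The derivation of introspection from the Truth Lemma is also the same. The table lists the differences, with the numbering of the arXiv version of \cite{XWS}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{0.2\textwidth}|p{0.41\textwidth}|p{0.26\textwidth}|}
\hline
Task & Xu, Wang and Studer & This paper\\
\hline
Data added to $\Gamma$ & A closed set of explanation--formula pairs and witness functions, constrained by $\Gamma$ (Definition 14) & One unconstrained bit per agent\\
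\hline
Finding a world for $\Gamma$ & An iterated closure (Definition 18, Proposition 19) & Take any bits\\
\hline
Refuting $\K_i\phi$ & The S5 argument and a second closure (Lemma 20) & The S5 argument\\
\hline
Refuting $\KW_i\phi$ & For each term, a renaming, a third closure and an induction on its stages (Lemma 21) & One flip, the same for all terms and formulas\\
\hline
Factivity & A model transformation (Lemmas 7 and 9, Theorems 8 and 10) & Condition (a)\\
\hline
\end{tabular}
\end{center}

The closures disappear because we do not generate the explanation function from a stock of witnesses. Condition (c) forbids only what would give some agent too much knowledge, and \ax{DISTY} ensures that what remains is already closed under application.

For an illustration, let $\A=\{i,j\}$ and let $\Gamma$ contain the formula $\K_i\KW_jp\wedge\neg\KW_ip$ from the introduction. Here are the four copies of $\Gamma$, each labelled with the token that explains $p$ there. The row gives the bit of $i$ and the column gives the bit of $j$.
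\[
\xymatrix@C+15pt{
{\lr{j,0}}\ar@{-}[r]^{i}\ar@{-}[d]_{j} & {\lr{j,1}}\ar@{-}[d]^{j}\\
{\lr{j,0}}\ar@{-}[r]_{i} & {\lr{j,1}}
}
\]
The explanation stays fixed along the edges of $j$ and changes along those of $i$.

One might hope to simplify further by using no copies at all. It is remarked in \cite{XWS} that bare maximal consistent sets do not suffice. The next proposition confirms this when there are at least two agents.

\begin{prop}
Let $\A$ contain distinct agents $i$ and $j$. There is a maximal $\SKy$-consistent set $\Gamma$ such that any model satisfying $\Gamma$ at some world satisfies it at two distinct worlds. Hence no model whose worlds are just the maximal $\SKy$-consistent sets obeys the Truth Lemma.
\end{prop}
\begin{proof}
Take two worlds $0$ and $1$, with all letters true at both. Let $R_i$ be the identity and let the other relations be universal. Let $E$ consist of the terms built from $e$, $a_0$ and $a_1$. Put $b\in\E(t,\phi)$ iff $a_{1-b}$ does not occur in $t$, and either $a_b$ occurs in $t$ or $\phi$ is a tautology. Conditions (I) and (II) hold, since the tautologies include $\Lambda$ and are closed under modus ponens.

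Exchanging $0$ with $1$ and $a_0$ with $a_1$ is an automorphism of this model. So both worlds satisfy the same set $\Gamma$ of formulas, which is maximal consistent by soundness. It follows that $\phi\in\Gamma$ implies $\K_j\phi\in\Gamma$. For a letter $p$ we have $\KW_ip\in\Gamma$, as $a_0$ explains $p$ at $0$. But $\KW_jp\notin\Gamma$, because a term explaining $p$ at $0$ contains $a_0$ and so explains nothing at $1$.

Now let $\M,w\vDash\Gamma$ in any model. Then every world in $R_j(w)$ satisfies $\Gamma$. Since $\KW_ip$ holds at $w$, the letter $p$ is true and has an explanation at $w$. If $R_j(w)$ were $\{w\}$, this would make $\KW_jp$ true at $w$. So $R_j(w)$ contains a second world.
\end{proof}

\subsection{The alternative semantics}

Xu, Wang and Studer also consider \emph{$\JL$-models}. In place of $\E$, these have a function $\E_i$ for each agent, which satisfies (I) and (II) and whose values are unions of $R_i$-classes. Clause (1) for $\KW_i\phi$ then asks only that $w\in\E_i(t,\phi)$ for some $t$. In \cite{XWS}, completeness for this semantics is deduced from the main theorem. It can also be proved directly.

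\begin{prop}
$\SKy$ is strongly complete for $\JL$-models.
\end{prop}
\begin{proof}
Take $\Omega$ for $\SKy$ as the set of worlds and $E^c$ as the set of explanations. Let $p$ be true at $\Gamma$ iff $p\in\Gamma$, let $\Gamma R_i\Delta$ iff $\Gamma^i=\Delta^i$, and put $\E_i(t,\phi)=\{\Gamma\mid\KW_i\phi\in\Gamma\}$ for every $t$. Conditions (I) and (II) follow from \ax{DISTY} and \ax{NECKY}. Each $\E_i(t,\phi)$ is a union of $R_i$-classes by \ax{4YK} and Lemma~\ref{lem.K}.

By induction, a formula is true at $\Gamma$ iff it belongs to $\Gamma$. The case $\K_i\psi$ is Lemma~\ref{lem.K}. For $\KW_i\psi$, clause (1) says exactly that $\KW_i\psi\in\Gamma$, and this implies clause (2) by \ax{PRES}, Lemma~\ref{lem.K} and the induction hypothesis. So every consistent set is satisfiable.
\end{proof}

This shows what the bits do in Section~\ref{sec.SC}. They let one shared function $\E^c$ play the part of all the functions $\E_i$, without any agent gaining access to the explanations of another.

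\section{Conclusions and Future work}\label{sec.conc}

We have reproved the soundness and strong completeness of $\SKy$ over $\bbc$ and $\bbc_F$, and of $\SKyi$ over $\bbc_I$ and $\bbc_{FI}$, for any countable set of agents and any tautology ground. Beyond the usual argument for S5, completeness needs one explicit definition, a check of (I) and (II), and one case of the Truth Lemma.

A natural next step is conditional knowing why, proposed in \cite{XWS} and studied in \cite{Pis17}. There an explanation has to work only in the accessible worlds that satisfy a given condition, so tokens would presumably have to record conditions as well as agents. One may also ask whether the method shortens the completeness proofs for the graded explanations of \cite{Wei26}. We have not addressed either question here.

\end{document}
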